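\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nonparametric Detection of Anomalous Data Streams\\ with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identification of $s$ anomalous sequences among $n$ sequences of length $m$ is studied when the samples within a sequence are dependent. Typical sequences come from an unknown stationary process $p$, and anomalous sequences from an unknown stationary ergodic process $q$. No model, mixing condition or labeled data is assumed. The exact threshold of this problem is determined. A single kernel-based test finds the anomalous set with $o(s)$ errors, and hence exactly when $s$ is fixed, whenever the limit of $\frac1m\log\frac ns$ is below a large-deviation exponent $J(q\|p)$. It does so locally uniformly in $q$. Above $J(q\|p)$, no test has this property, even if it is given both processes. A fixed $s\ge1$ need not be known, whereas an unknown $s$ that may be zero or unbounded makes universal detection impossible at every sample size. For a class containing hidden Markov, $\psi$-mixing and short-memory Gaussian processes, $J$ is the relative entropy rate, and single linkage is exponentially consistent for any number of anomalies up to an explicit threshold. This threshold is shown to be optimal under a regularity condition.
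\end{abstract}
{\bf Key words:} Anomalous hypothesis testing, distribution-free tests, large deviations, maximum mean discrepancy (MMD), stationary ergodic processes.

\section{Introduction}

Among $n$ data sequences of length $m$, all but $s$ are generated by a typical source $p$, and the rest by an anomalous source $q$. Neither source is known, and no sequence is labeled. How long must the sequences be before the anomalous ones can be found? Zou, Liang, Poor and Shi \cite{Zou} studied this question for $n\to\infty$ and independent and identically distributed (i.i.d.) samples. They showed that tests based on the maximum mean discrepancy (MMD) succeed with $m$ of order $\log n$, and that this order is necessary.

The data that motivate the problem, such as radio signals, DNA and computer traffic, are not i.i.d., and their dependence is no better known than their marginals. A fully nonparametric treatment should assume only stationarity and ergodicity. This removes the concentration inequalities on which the i.i.d.\ analysis rests, because ergodic averages can converge arbitrarily slowly. It also creates a new difficulty. A typical source may have rare long bursts. Among exponentially many typical sequences, a few can then lie far from all the others and look just like anomalies.

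We show that the problem nevertheless has an exact answer. Let $J(q\|p)$ be the exponent of the probability that a sequence from $p$ has empirical block statistics close to those of $q$. The critical sample size is
\[
m=\frac{\log(n/s)}{J(q\|p)},
\]
and one test attains it for all pairs of processes at once.

\subsection{Main Contributions}

(1) We construct a polynomial-time test that succeeds whenever $\lim\frac1m\log\frac ns<J(q\|p)$, for every stationary $p$ and every stationary ergodic $q$ (Theorem \ref{thm:known}). It compares each sequence with prefixes of other sequences at all lengths.

(2) We prove a matching converse for every such pair (Theorem \ref{thm:opt}). The converse applies to tests that tolerate vanishing perturbations of $q$, as ours does. Without this requirement, a test that knows $p$ and $q$ can sometimes do better, but no distribution-free test can always match it (Proposition \ref{prop:pseudo}).

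(3) We show when knowledge of $s$ matters. It is not needed if $s\ge1$ is fixed (Theorem \ref{thm:unknown}). If $s$ may also be zero, or may grow at an unknown speed, then no sample size compensates for not knowing it (Proposition \ref{prop:s}).

(4) For a broad class of weakly dependent processes, $J$ is the relative entropy rate and the converse needs no perturbation. In this class, single linkage in the MMD recovers any unknown number of anomalous sequences exactly, with exponentially small error probability (Theorem \ref{thm:link}). Under a regularity condition, its threshold is that of the best test with known $p$, $q$ and $s$ (Proposition \ref{prop:convdec}).

\subsection{Related Work}

Universal outlier hypothesis testing was studied in \cite{Li} for finite alphabets and in \cite{Zou,Bu,Zhu} for continuous ones. Geiger et al.\ \cite{Geiger} recently attained the known-distribution error exponent on finite alphabets when $n$ grows subexponentially in $m$. These works assume i.i.d.\ samples.

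The closest work for dependent data is Ryabko's consistent clustering of stationary ergodic processes \cite{Ryabko,RyabkoBook}, from which we take the idea of a weighted distance over all block lengths. Its analysis keeps each sequence close to its own source, which need not hold when $n$ is exponential in $m$. Linkage clustering with the MMD is analyzed in \cite{Singh} for a fixed number of i.i.d.\ sequences. Near-optimal clustering bounds for finite Markov chains are given in \cite{Lee}. We know of no earlier threshold for general stationary ergodic sequences.

Several of our tools are classical. The exponent $J$ is a Ruelle--Lanford function, and its identification with relative entropy under decoupling or hypermixing conditions follows \cite{Pfister,CK}. Limit shapes of large sample clouds are studied in \cite{DMR}, and nearest-neighbor outlier scores in \cite{RRS}. Total boundedness is used to analyze nearest-neighbor rules on arbitrary sequences in \cite{KP}. Proposition \ref{prop:s} uses a diagonal construction of the kind found in \cite{OW,RyabkoBook}. The main new ingredient is the comparison across lengths, which separates anomalies from rare typical sequences without estimating $J$ or any rate of convergence.

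\subsection{Organization of the Paper}

Section \ref{sec:model} defines the problem. Section \ref{sec:test} gives the tests and their guarantees, and Section \ref{sec:conv} gives the converses. Section \ref{sec:end} concludes. Proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

Samples take values in a compact metric space $\cX$. This covers finite alphabets, and also $\mathbb R^d$ after applying $\arctan$ to each coordinate. For a law $\nu$ on $\cX^{\mathbb N}$, let $\nu^m$ be the law of the first $m$ coordinates. Logarithms are natural.

We observe independent sequences $Y_1,\dots,Y_n\in\cX^m$. Those with indices in an unknown set $\cI$ of size $s$ have law $q^m$, and the others have law $p^m$. Throughout, $p$ is stationary and $q$ is stationary and ergodic. Since $p$ need not be ergodic, each typical sequence may have its own ergodic law, drawn from an unknown population.

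Limits are taken as $m\to\infty$, with $n=n_m\to\infty$ and $s=s_m$. Unless stated otherwise, $1\le s<n/2$. We take $\cI$ uniformly distributed; our tests are symmetric, so their guarantees hold for every $\cI$. A possibly randomized test outputs a set $\hat\cI$. Its error probability and its expected fraction of errors are
\[
P_e=P\{\hat\cI\ne\cI\},\qquad F_e=\mE\min\Big\{1,\frac{|\hat\cI\triangle\cI|}{s}\Big\}.
\]

\begin{definition}
A sequence of tests is consistent if $P_e\to0$, exponentially consistent if $\liminf-\frac1m\log P_e>0$, and weakly consistent if $F_e\to0$.
\end{definition}

Since $F_e\le P_e\le sF_e$, weak consistency and consistency coincide when $s$ is fixed.

\begin{definition}
Consistency, or weak consistency, holds locally uniformly at $(p,q)$ if it holds whenever the anomalous sequences of length $m$ are generated by stationary ergodic processes $q_m$ that converge weakly to $q$.
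\end{definition}

As in asymptotic estimation theory, local uniformity excludes gains that disappear under an arbitrarily small change of the source.

\section{Test and Performance Guarantee}\label{sec:test}

We first extend the mean embedding \cite{Gretton} to processes. Let $k$ be a continuous kernel on $\cX$ with $k(x,x)\le1$, whose reproducing kernel Hilbert space $\cH_0$ is dense in $C(\cX)$. The Gaussian kernel on a cube is an example. For a finite or infinite word $x$, let $\Phi(x)\in\cH=\bigoplus_{r\ge1}\cH_0^{\otimes r}$ have $r$-th component
\[
2^{-r/2}\,k(x_1,\cdot)\otimes\cdots\otimes k(x_r,\cdot)
\]
if $x$ has length at least $r$, and zero otherwise. For $y\in\cX^m$ and stationary $\nu$, define
\[
\mu(y)=\frac1m\sum_{t=1}^m\Phi(y_t,\dots,y_m),\qquad \mu_\nu=\int\Phi\,d\nu .
\]
The distance $\|\mu(y)-\mu(y')\|$ is an MMD between block statistics of all orders. It takes $O(m^2)$ operations to compute, because the inner products of suffixes satisfy $\kappa_{t,t'}=\frac12k(y_t,y'_{t'})(1+\kappa_{t+1,t'+1})$.

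All embeddings lie in a compact convex subset $\cK$ of the unit ball (Appendix \ref{app:embed}). Write $B(z,\delta)$ for an open ball, $A^\delta$ for the open $\delta$-neighborhood of a set $A$, and $p^m[A]$ for $p^m\{y:\mu(y)\in A\}$. Define
\begin{equation}\label{eq:J}
J_p(z)=\sup_{\delta>0}\ \liminf_{m\to\infty}-\frac1m\log p^m[B(z,\delta)],\qquad J(q\|p)=J_p(\mu_q)\in[0,\infty].
\end{equation}
This quantity exists for every pair; no large deviation principle is assumed. It does not depend on the kernel (Appendix \ref{app:embed}).

\subsection{Known $s$}

When $n$ is exponential in $m$, the typical embeddings form a cloud that need not shrink to a point. Distance from its center ignores its shape. Distance to the nearest neighbor can also fail, because the cloud may have isolated points. The remedy is to examine prefixes of a few sequences. A region that typical clouds visit at infinitely many lengths is eventually recorded among these prefixes. Below the threshold, a neighborhood of $\mu_q$ is visited at only finitely many lengths. We know neither the last such length nor a suitable number of prefixes, so we average over both.

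Let $a_1,a_2,\dots$ list the positive rationals, each infinitely often, and put $\sigma_r(\ell)=\lceil e^{a_r\ell}\rceil$. Put the sequences in uniformly random order, and let $Y_i^\ell$ be the first $\ell$ samples of $Y_i$. Given positive integers $u$ and $N$, define
\begin{align}
Z_r&=\big\{\mu(Y_i^\ell):\ r\le\ell\le m,\ \ i\le\min\{u,\sigma_r(\ell)\}\big\},\nonumber\\
T(z)&=\sum_{r\le m:\ \sigma_r(m)\ge N}2^{-r}\dist(z,Z_r),\qquad T_i=T(\mu(Y_i)).\label{eq:score}
\end{align}
Thus $u$ is the number of reference sequences, and the score is meant to be small on a batch of $N$ typical sequences. Computing all scores takes at most $num$ MMD evaluations. For known $s$, take $u=\lfloor\sqrt{n/s}\rfloor$ and
\begin{equation}\label{eq:test}
\hat\cI=\{\text{indices of the $s$ largest scores }T_i\}.
\end{equation}

\begin{theorem}\label{thm:known}
Let $p$ be any stationary process, let $q$ be any stationary ergodic process, and let $s/n\to0$. If
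\begin{equation}\label{eq:suff}
\limsup\frac1m\log\frac ns<J(q\|p),
\end{equation}
then the test \eqref{eq:test} with $N=\lceil n/s\rceil$ is weakly consistent, locally uniformly at $(p,q)$. In particular, it is consistent if $s$ is fixed.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

To recover a growing anomalous set without any error, we must also control the fluctuations of the anomalous sequences.

\begin{proposition}\label{prop:exact}
Let $s/n\to0$, $\limsup\frac1m\log n\le R<\infty$ and $\limsup\frac1m\log s\le\rho<\infty$. If no $z\in\cK$ satisfies both $J_p(z)\le R$ and $J_q(z)\le\rho$, then the test \eqref{eq:test} with $N=n$ is consistent.
\end{proposition}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsection{Unknown $s$}

Without knowledge of $s$, take $u=\lfloor\sqrt n\rfloor$ and $N=n$ in \eqref{eq:score}, and use
\begin{equation}\label{eq:half}
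\hat\cI=\big\{i:\ T_i>\tfrac12\max_jT_j\big\}.
\end{equation}

\begin{theorem}\label{thm:unknown}
Let $p$ be any stationary process, let $q$ be any stationary ergodic process, and let $s\ge1$ be fixed. Under \eqref{eq:suff}, the test \eqref{eq:half} is consistent, locally uniformly at $(p,q)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Proposition \ref{prop:s} below shows that neither restriction on $s$ can simply be dropped.

\subsection{Example with Weakly Dependent Samples}

For many familiar sources, the threshold is explicit and a simpler test suffices.

\begin{definition}
A stationary process is decoupled if, for every $\eps\in(0,1]$, there are $g\ge0$ and $C\ge1$ such that
\begin{equation}\label{eq:dec}
\mE\prod_{j=1}^bf_j\le C^b\prod_{j=1}^b\big(\mE f_j^{1+\eps}\big)^{1/(1+\eps)}
\end{equation}
for all $b$ and all nonnegative measurable $f_1,\dots,f_b$ that depend on disjoint time intervals separated by at least $g$ coordinates.
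\end{definition}

Every $\psi$-mixing process is decoupled, by successive conditioning. So is every stationary hidden Markov process with finitely many hidden states and arbitrary emissions: take $g=0$, and let $1/C$ be the least positive stationary probability of a state.

A real stationary Gaussian process is decoupled if its covariances are absolutely summable and its spectral density is positive. Indeed, let $\Sigma$ be the covariance matrix of the chosen intervals and $\Delta$ its block-diagonal part. The eigenvalues of $\Delta$ are bounded away from zero, while $\|\Sigma-\Delta\|\to0$ uniformly as $g\to\infty$. Hence $\Sigma\preceq(1+\eps)\Delta$ for large $g$. For Gaussian vectors, this matrix inequality implies \eqref{eq:dec} with $C=1$ \cite[Theorem 1]{CDP}.

\begin{proposition}\label{prop:JD}
If $p$ is decoupled, then for every stationary ergodic $q$ the relative entropy rate $D(q\|p)=\lim\frac1mD(q^m\|p^m)$ exists in $[0,\infty]$ and equals $J(q\|p)$.
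\end{proposition}
\begin{proof}See Appendix \ref{app:JD}.\end{proof}

For $0<\lambda<1$, let
\[
E_m(\lambda)=-\frac1m\log\int(dp^m)^{1-\lambda}(dq^m)^\lambda,\qquad E(\lambda)=\limsup_m E_m(\lambda).
\]
Define
\[
C_0=D(q\|p),\qquad C_\beta=\sup_{0<\lambda<1}\frac{E(\lambda)}{1-\lambda+\lambda\beta}\quad(0<\beta\le1).
\]
In particular, $C_1$ is the Chernoff information rate. The \emph{single-linkage test} builds a minimum spanning tree on $\mu(Y_1),\dots,\mu(Y_n)$, deletes its longest edge, and outputs the smaller component.

\begin{theorem}\label{thm:link}
Let $p$ and $q$ be decoupled and ergodic. Suppose that $\frac1m\log n\to R$ and $\frac{\log s}{\log n}\to\beta\in[0,1]$. If $R<C_\beta$, then the single-linkage test is exponentially consistent.
\end{theorem}
\begin{proof}See Appendix \ref{app:link}.\end{proof}

This test uses neither $s$ nor any property of the sources, and its threshold is the same for every admissible kernel.

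\section{Necessary Condition and Optimality}\label{sec:conv}

We begin with a converse that requires no assumption on the dependence.

\begin{proposition}\label{prop:conv}
Suppose that $\frac1m\log\frac ns\to R$, where $J(q\|p)<R<\infty$. For every $\tau\in(J(q\|p)/R,\,1)$, there are stationary ergodic processes $q_m\to q$ such that every sequence of tests, even given $p$, $q_m$ and $s$, satisfies $\limsup F_e\ge1-\tau$.
\end{proposition}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
Let $p$ be stationary, let $q$ be stationary and ergodic, and suppose that $s/n\to0$ and $\frac1m\log\frac ns\to R<\infty$.
\begin{itemize}
\item[(a)] If $R<J(q\|p)$, then the distribution-free test \eqref{eq:test} with $N=\lceil n/s\rceil$ is weakly consistent, locally uniformly at $(p,q)$.
\item[(b)] If $R>J(q\|p)$, then no test has this property, even if it knows the sources.
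\end{itemize}
For fixed $s$, the same holds for consistency, and the test \eqref{eq:half} attains (a) without knowing $s$.
\end{theorem}
\begin{proof}Combine Theorems \ref{thm:known} and \ref{thm:unknown} with Proposition \ref{prop:conv}.\end{proof}

\begin{remark}
Under long-range dependence, $J(q\|p)$ can vanish and a subexponential scale may be appropriate. One can take $\sigma_r(\ell)=\lceil\exp(a_r\ell^{\gamma_r})\rceil$, where each pair of positive rationals occurs infinitely often among the $(a_r,\gamma_r)$. Theorem \ref{thm:opt} then holds for all rational $\gamma>0$ at once, with the normalization $m^{-\gamma}$ in place of $m^{-1}$ in $J$ and $R$. The proofs are the same, with $\tau^\gamma R>J$ in Proposition \ref{prop:conv}.
\end{remark}

For weakly dependent sources, the converse holds at $q$ itself.

\begin{proposition}\label{prop:convdec}
The following hold for all tests, even given $p$, $q$ and $s$.
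\begin{itemize}
\item[(a)] If $p$ is decoupled and $\liminf\frac1m\log\frac ns>D(q\|p)$, then $F_e\to1$, and hence $P_e\to1$.
\item[(b)] Let $\frac{\log s}{\log n}\to\beta>0$ and $\frac1m\log n\to R>C_\beta$. Then $P_e\to1$ under either of these conditions:

(i) $E_m\to E$ on $(0,1)$, and $E$ is differentiable there;

(ii) for some $\kappa<\infty$, both $\nu=p$ and $\nu=q$ satisfy, for all $\ell,\ell'$,
\[
e^{-\kappa}\,\nu^\ell\otimes\nu^{\ell'}\le\nu^{\ell+\ell'}\le e^{\kappa}\,\nu^\ell\otimes\nu^{\ell'}.
\]
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

Condition (ii) covers hidden Markov processes with positive transition matrices. Condition (i) covers finite Markov chains for which the matrix $[p(y|x)^{1-\lambda}q(y|x)^\lambda]$ is irreducible, since $e^{-E(\lambda)}$ is then its Perron root. It also covers centered Gaussian processes as above. If their spectral densities are $f_p$ and $f_q$, Szeg\H{o}'s theorem gives
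\[
E(\lambda)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\lambda f_p+(1-\lambda)f_q}{f_p^\lambda f_q^{1-\lambda}}\,d\omega .
\]
In all these cases, the threshold in Theorem \ref{thm:link} is optimal.

For general ergodic sources, one might hope for a test that succeeds whenever some test tailored to the exact pair $(p,q)$ does. No such test exists.

\begin{proposition}\label{prop:pseudo}
Let $\cX=\{0,1,*\}$, let $q$ generate independent fair bits, and let $s=1$ and $n=\lceil e^{Rm}\rceil$ with $R>0$. For every sequence of tests, there is a stationary ergodic $p$ under which $P_e\to1$, although a test that knows $p$ is consistent whenever $\log n=O(m)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:pseudo}.\end{proof}

Finally, we return to the knowledge of $s$. The next result holds however slowly $n$ grows with $m$.

\begin{proposition}\label{prop:s}
Let $\cX=\{0,1,2\}$. Consider tests that are not given $s$ and that are consistent for $s=1$ at every ergodic pair with $J(q\|p)=\infty$.
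\begin{itemize}
\item[(a)] For some ergodic $p$ and $s=0$, they satisfy $\limsup P_e\ge1/e$.
\item[(b)] For some ergodic pair with $J(q\|p)=\infty$ and some $s=\Theta(\sqrt n)$, they are not locally uniformly weakly consistent.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:s}.\end{proof}

\section{Conclusion}\label{sec:end}

We have determined the sample size needed to identify anomalous sequences, locally uniformly, when nothing is assumed beyond stationarity and the ergodicity of the anomalous source. One kernel-based test attains the threshold for all such sources. The general guarantee is asymptotic and gives no rate of convergence. For error-free recovery of a growing anomalous set, our conditions match only for the weakly dependent sources treated above. In general, Proposition \ref{prop:exact} gives a sufficient condition, and finding a matching converse remains open.

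\appendix
\vspace{0.3in}
\noindent{\Large\textbf{Appendix}}

\section{Properties of the Embedding}\label{app:embed}

We have $\|\Phi\|\le1$, and truncating a word after $r$ symbols changes $\Phi$ by at most $2^{-r/2}$. Since $\Phi$ is continuous on each $\cX^r$, its range is totally bounded. We let $\cK$ be the closed convex hull of this range, which is compact.

For a law $V$ on $\cX^L$, let $\overline V$ be the process obtained by concatenating independent blocks with law $V$ and starting at a uniform position in the first block. It is stationary and ergodic, being a factor of a tower over an i.i.d.\ process.

\begin{lemma}\label{lem:embed}
\begin{itemize}
\item[(a)] If $y\in\cX^m$ contains disjoint segments $y^{(1)},\dots,y^{(b)}$ of length $\ell$, then
\[
\Big\|\mu(y)-\frac1b\sum_j\mu(y^{(j)})\Big\|\le\frac3\ell+2\Big(1-\frac{b\ell}m\Big).
\]
Also, $\|\mu_{\overline V}-\int\mu\,dV\|\le3/L$ for every law $V$ on $\cX^L$.
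\item[(b)] The map $\nu\mapsto\mu_\nu$ is a homeomorphism from the stationary laws, with the weak topology, onto a compact set $\cM$. Given $f\in C(\cX^\ell)$ and $\eps>0$, there is $\delta>0$ with the following property for large $m$. If $y\in\cX^m$ and $\|\mu(y)-\mu_\nu\|<\delta$, then the average of $f$ over the length-$\ell$ windows of $y$ is within $\eps$ of $\int f\,d\nu^\ell$.
\item[(c)] If stationary laws $q_m$ converge weakly to an ergodic $q$, and $Y\sim(q_m)^m$, then $\mE\|\mu(Y)-\mu_q\|\to0$.
\item[(d)] Let $R,\rho\in[0,\infty)$, and suppose that no $z\in\cK$ has both $J_p(z)\le R$ and $J_q(z)\le\rho$. Then there are a Borel set $A$ and $\delta,c>0$ such that, for large $m$,
\[
p^m[A^\delta]\le e^{-m(R+c)},\qquad q^m[\cK\setminus A]\le e^{-m(\rho+c)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Restricting the average that defines $\mu(y)$ to the covered positions changes it by at most $2(1-b\ell/m)$. Truncating each suffix at the end of its segment costs at most $\ell^{-1}\sum_{r\ge1}2^{-r/2}<3/\ell$. The same truncation proves the second claim.

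(b) By the density of $\cH_0$ and the Stone--Weierstrass theorem, some $v\in\cH_0^{\otimes\ell}$ satisfies $|f-\langle v,\Phi\rangle|\le\eps/4$ on $\cX^\ell$. Then $\langle v,\mu_\nu\rangle$ is within $\eps/4$ of $\int f\,d\nu^\ell$, and $\langle v,\mu(y)\rangle$ is within $\eps/4+O(1/m)$ of the window average. This proves the second claim and the injectivity of $\nu\mapsto\mu_\nu$. The map is continuous because $\Phi$ is continuous on $\cX^{\mathbb N}$, and its domain is compact.

(c) For each $\ell$, part (a), stationarity and weak convergence give
\[
\limsup_m\mE\|\mu(Y)-\mu_q\|\le\int\|\mu(y)-\mu_q\|\,dq^\ell(y)+\frac3\ell .
\]
The right side tends to zero as $\ell\to\infty$, by the mean ergodic theorem for $\Phi$ and the truncation bound.

(d) Each $z\in\cK$ has a ball $B(z,2\delta_z)$ for which the lower limit in \eqref{eq:J} either exceeds $R$ under $p$ or exceeds $\rho$ under $q$. Cover $\cK$ by finitely many of the balls $B(z,\delta_z)$. Let $A$ be the union of those of the first kind, and let $\delta$ be the least radius. The union bound completes the proof.
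\end{proof}

Taking $V$ to be the point mass at $y\in\cX^m$ shows that $\mu(y)$ is within $3/m$ of the embedding of the periodic process generated by $y$. Hence $J_p=\infty$ outside $\cM$. Moreover, by (b), $J(q\|p)$ can be defined through this periodic process and weak neighborhoods of $q$. It is therefore independent of the kernel.

\section{Proofs of Theorems \ref{thm:known} and \ref{thm:unknown} and Proposition \ref{prop:exact}}\label{app:main}

All three results follow from the next lemma. Its first part holds for every $p$ and every growth rate of $n$.

\begin{lemma}\label{lem:key}
Suppose that $u\to\infty$, $us/n\to0$, and $2u\le N\le n$ for large $m$.
\begin{itemize}
\item[(a)] For every $c>0$, $\frac Nn\,|\{i\notin\cI:T_i\ge c\}|\to0$ in probability.
\item[(b)] Suppose that a set $A$, a number $\delta>0$ and a rational $a>0$ satisfy $N\le e^{am}$ for large $m$ and $\sum_\ell e^{a\ell}p^\ell[A^\delta]<\infty$. Then for every $\eta>0$ there is $c>0$ such that
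\[
\liminf P\Big\{\inf_{z\in A}T(z)\ge c\Big\}\ge1-\eta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $X_1,X_2,\dots$ be independent infinite sequences with law $p$. For every $m$, realize the typical sequences, in their order of appearance, as $X_1^m,\dots,X_{n-s}^m$. With probability at least $1-us/n$, the first $u$ observed sequences are all typical. We may therefore assume that $Z_r$ and $T$ are built from $X_1,\dots,X_u$. Define
\[
W_r=\{\mu(X_i^\ell):\ \ell\ge r,\ i\le\sigma_r(\ell)\}.
\]
This set does not depend on $m$. It contains $Z_r$, and each of its points belongs to $Z_r$ for all large $m$, because $u\to\infty$.

(a) Let $e_r(m)=\sup_{w\in W_r}\dist(w,Z_r)\le2$ for $r\le m$, and let $e_r(m)=0$ otherwise. As a subset of $\cK$, the set $W_r$ contains a finite $\eps$-net of itself for every $\eps>0$. That net eventually lies in $Z_r$. Thus $e_r(m)\to0$ for every $r$ and every realization.

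If $i\le N$ and $r$ occurs in the sum \eqref{eq:score}, then $i\le\sigma_r(m)$, so $\mu(X_i^m)\in W_r$. By dominated convergence,
\begin{equation}\label{eq:batch}
\max_{i\le N}T(\mu(X_i^m))\le\sum_{r\ge1}2^{-r}e_r(m)\longrightarrow0
\end{equation}
for every realization.

Let $\pi=P\{T(\mu(X_{u+1}^m))\ge c\mid X_1,\dots,X_u\}$. The scores of $X_{u+1}^m,X_{u+2}^m,\dots$ are conditionally i.i.d., so \eqref{eq:batch} implies $\mE(1-\pi)^{N-u}\to1$. Since $(1-\pi)^{N-u}\le e^{-N\pi/2}$, we obtain $N\pi\to0$ in probability. The number of indices $u<i\le n$ with $T(\mu(X_i^m))\ge c$ has conditional mean at most $n\pi$. By Markov's inequality, this number times $N/n$ tends to zero in probability. The first $u$ indices are covered by \eqref{eq:batch}.

(b) Since $a$ occurs infinitely often in the list, we can choose $r$ with $a_r=a$ and $\sum_{\ell\ge r}\sigma_r(\ell)p^\ell[A^\delta]\le\eta$. With probability at least $1-\eta$, the set $W_r$ misses $A^\delta$. For large $m$, this $r$ occurs in \eqref{eq:score}. On that event, $T\ge2^{-r}\delta$ on $A$.
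\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
By \eqref{eq:suff}, there are a rational $a>0$ and $\delta>0$ such that
\[
\limsup\frac1m\log N<a<\liminf-\frac1m\log p^m[B(\mu_q,2\delta)].
\]
Hence Lemma \ref{lem:key}(b) applies to $A=B(\mu_q,\delta)$. Fix $\eta>0$, take the resulting $c$, and let $S=\{i:T_i\ge c\}$.

By Lemma \ref{lem:embed}(c), the fraction of anomalous sequences with embeddings outside $A$ tends to zero in probability, for any $q_m\to q$. By Lemma \ref{lem:key}(a), $|S\setminus\cI|/s\to0$ in probability. Thus $\limsup P\{|S\triangle\cI|>\eps s\}\le\eta$ for every $\eps>0$.

One of $S$ and $\hat\cI$ contains the other, and $|\hat\cI|=|\cI|$. Therefore $|\hat\cI\triangle\cI|\le2|S\triangle\cI|$. Since $\eps$ and $\eta$ are arbitrary, $F_e\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Choose $A$, $\eta$ and $c$ as above, now with $N=n$. With probability at least $1-\eta-o(1)$, all anomalous scores are at least $c$ and all typical scores are below $c/2$. The function $T$ is $1$-Lipschitz. By Lemma \ref{lem:embed}(c), the anomalous scores thus differ by less than $c/2$ with probability tending to one. On these events, \eqref{eq:half} equals $\cI$.
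\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Take $A$ and $\delta$ from Lemma \ref{lem:embed}(d). All anomalous embeddings lie in $A$ with probability tending to one. Lemma \ref{lem:key}(b) applies with a rational $a$ slightly larger than $R$. With probability at least $1-\eta-o(1)$, all anomalous scores are then at least some $c>0$, while Lemma \ref{lem:key}(a) puts all typical scores below $c$.
\end{proof}

\section{Proof of Proposition \ref{prop:JD}}\label{app:JD}

We first show that, for every stationary $\nu$,
\begin{equation}\label{eq:JD}
J_p(\mu_\nu)\ge\limsup_\ell\frac1\ell D(\nu^\ell\|p^\ell).
\end{equation}
Fix $\eps\in(0,1]$, the corresponding $g$ and $C$, an integer $\ell$, and $f\in C(\cX^\ell)$. Put $d=\ell+g$ and $b=\lfloor(m-\ell+1)/d\rfloor$. Group the first $bd$ windows of length $\ell$ by their starting point modulo $d$. Each group consists of $b$ windows separated by $g$ coordinates.

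By Lemma \ref{lem:embed}(b), for small $\delta$ and large $m$, the event $\mu(Y)\in B(\mu_\nu,\delta)$ forces the sum of $f$ over some group to be at least $b(\int f\,d\nu^\ell-2\eps)$. Markov's inequality and \eqref{eq:dec}, applied to $e^{f/(1+\eps)}$, give
\[
p^m[B(\mu_\nu,\delta)]\le d\,C^b\exp\Big\{-\frac b{1+\eps}\Big(\int f\,d\nu^\ell-\log\int e^fdp^\ell-2\eps\Big)\Big\}.
\]
The Donsker--Varadhan formula states that the supremum of $\int f\,d\nu^\ell-\log\int e^fdp^\ell$ over continuous $f$ is $D(\nu^\ell\|p^\ell)$. Hence
\[
J_p(\mu_\nu)\ge\frac1{\ell+g}\Big(\frac{D(\nu^\ell\|p^\ell)-2\eps}{1+\eps}-\log C\Big).
\]
Letting $\ell\to\infty$ and then $\eps\to0$ proves \eqref{eq:JD}.

Conversely, let $G=B(\mu_q,\delta)$. The data processing inequality gives
\[
D(q^m\|p^m)\ge q^m[G]\log\frac1{p^m[G]}-\log2,
\]
and $q^m[G]\to1$. Thus $\liminf\frac1mD(q^m\|p^m)\ge J(q\|p)$. Together with \eqref{eq:JD}, this proves the proposition. \qed

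\section{Proof of Theorem \ref{thm:link}}\label{app:link}

We show that each of the two clouds is connected at every fixed scale, and that they are a fixed distance apart.

\begin{lemma}\label{lem:connect}
Let $p$ be decoupled and ergodic, let $\delta>0$, and let $0\le R<\infty$. There is $c>0$ such that, for large $m$:
\begin{itemize}
\item[(a)] $p^m[\cK\setminus B(\mu_p,\delta)]\le e^{-cm}$;
\item[(b)] for at most $e^{Rm}$ independent sequences with law $p^m$, the graph joining sequences whose embeddings are at distance less than $\delta$ is connected with probability at least $1-e^{-cm}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $g$ and $C$ for $\eps=1$. Call a segment of length $\ell$ bad if its embedding is farther than $\delta/4$ from $\mu_p$. Its probability $\eta$ tends to zero as $\ell\to\infty$. Choose $\ell$ such that
\[
\frac3\ell+\frac{2g}{\ell+g}<\frac\delta4,\qquad (C\sqrt\eta)^{\delta/4}\le\frac14 .
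\]
Consider $b=\lfloor m/(\ell+g)\rfloor$ segments separated by $g$ coordinates. By Lemma \ref{lem:embed}(a), for large $m$, a deviation of at least $\delta$ requires at least $\delta b/4$ bad segments. By \eqref{eq:dec}, this has probability at most $2^b(C\sqrt\eta)^{\delta b/4}\le2^{-b}$.

(b) Fix an integer $b>6/\delta$. Partition $\cK$ into finitely many Borel cells of diameter at most $\delta/3$, with cell $0$ equal to $\cK\cap B(\mu_p,\delta/6)$. By (a), there is $c_1>0$ such that, for large $m$, a segment of length at least $m/(2b)$ falls outside cell $0$ with probability at most $e^{-c_1m}$. Take $g$ and $C$ for
\[
\eps=\min\Big\{1,\frac{c_1}{4(R+1)}\Big\}.
\]
Place $b$ segments of length $\lfloor m/b\rfloor-g$ in each sequence, separated by $g$ coordinates. The \emph{pattern} of a sequence is the list of cells containing the embeddings of its segments. By Lemma \ref{lem:embed}(a), two sequences whose patterns differ in at most one place are at distance at most $\delta/3+2/b+o(1)<\delta$.

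For a nonzero pattern $w$, let $j$ be its last nonzero position. Its \emph{parent} $w'$ is obtained by setting that entry to zero. If the parent of every observed nonzero pattern is also observed, then every sequence is joined by a path to one with the zero pattern, and the graph is connected. The number of patterns does not depend on $m$. It therefore suffices to bound the probability that a given $w$ is observed and $w'$ is not.

Let $a$ be the probability that a pattern begins with $w_1,\dots,w_{j-1}$. If $a\le e^{-(R+1)m}$, then $w$ is observed with probability at most $e^{-m}$. Otherwise, for each $i\ge j$, the probability of this beginning together with a nonzero $i$-th entry is at most
\[
C^2(ae^{-c_1m})^{1/(1+\eps)}\le C^2a\cdot a^{-\eps}e^{-c_1m/2}\le a\theta,\qquad \theta=C^2e^{-c_1m/4}.
\]
Hence $P(w)\le a\theta$ and $P(w')\ge a(1-b\theta)$. If $w$ is observed and $w'$ is not, then $w$ precedes $w'$ in an infinite i.i.d.\ sequence of patterns extending the sample. This has probability
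\[
\frac{P(w)}{P(w)+P(w')}\le\frac\theta{1-b\theta},
\]
which is exponentially small.
\end{proof}

We next check that no $z$ has both $J_p(z)\le R$ and $J_q(z)\le\beta R$. Suppose that $z$ does. If $\beta=0$, then Lemma \ref{lem:connect}(a), applied to $q$, forces $z=\mu_q$. But $J_p(\mu_q)=C_0>R$.

If $\beta>0$, then $z=\mu_\nu$ for some stationary $\nu$, because $J_p=\infty$ outside $\cM$. Nonnegativity of the divergence from $\nu^m$ to the normalized measure $(dp^m)^{1-\lambda}(dq^m)^\lambda$ gives
\[
mE_m(\lambda)\le(1-\lambda)D(\nu^m\|p^m)+\lambda D(\nu^m\|q^m).
\]
(If $p^m$ and $q^m$ are mutually singular, both sides are infinite.) By \eqref{eq:JD} for $p$ and for $q$, we get $E(\lambda)\le R(1-\lambda+\lambda\beta)$ for all $\lambda$. This contradicts $R<C_\beta$.

Lemma \ref{lem:embed}(d) and a union bound now give $\delta>0$ such that every typical embedding is at distance at least $\delta$ from every anomalous one, except with exponentially small probability. By Lemma \ref{lem:connect}(b), with $R+1$ in place of $R$, each group is connected by edges shorter than $\delta$, again except with exponentially small probability. On these events, a minimum spanning tree has exactly one edge between the groups, and it is the longest. Since $s<n/2$, the test outputs $\cI$. \qed

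\section{Proofs of Propositions \ref{prop:conv} and \ref{prop:convdec}}\label{app:conv}

\begin{lemma}\label{lem:common}
Let typical and anomalous sequences have laws $P_0$ and $P_1$. Suppose that $P_0\ge aV$ and $P_1\ge bV$ for a probability measure $V$ and $a,b\in(0,1]$. Then every test satisfies
\[
F_e\ge b-\frac{2s}{(n-s)a},\qquad P_e\ge1-(1-b)^s-\frac1{(n-s)a}.
\]
\end{lemma}
\begin{proof}
Write $P_0$ and $P_1$ as mixtures containing $V$ with weights $a$ and $b$, and mark the sequences drawn from $V$. Let $M_0\sim\mathrm{Bin}(n-s,a)$ and $M_1\sim\mathrm{Bin}(s,b)$ count the marked typical and marked anomalous sequences. Note that $\mE\frac1{M_0+1}\le\frac1{(n-s)a}$.

Reveal the marks and the labels of the unmarked sequences. Given this information and the data, the marked anomalous indices form a uniform $M_1$-subset of the marked indices. If $M_1\ge1$, the chance of guessing this subset is at most $1/(M_0+1)$. This proves the bound on $P_e$.

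An output of size greater than $2s$ incurs loss $1$ in $F_e$. An output of size at most $2s$ contains, in conditional expectation, at most $2s\cdot s/(M_0+1)$ marked anomalous indices. In either case, the conditional expected loss is at least $M_1/s-2s/(M_0+1)$. Taking expectations proves the bound on $F_e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Choose $J'$ with $J(q\|p)<J'<\tau R$. By \eqref{eq:J}, there are lengths $L_j\to\infty$ with
\[
p^{L_j}[B(\mu_q,1/j)]\ge e^{-J'L_j}
\]
and with $m_j=\lceil\tau L_j\rceil$ strictly increasing. Let $V_j$ be $p^{L_j}$ conditioned on this event. Set $q_{m_j}=\overline{V_j}$, and set $q_m=q$ for all other $m$. Lemma \ref{lem:embed}(a) gives $\|\mu_{q_{m_j}}-\mu_q\|\le1/j+3/L_j$. Thus $q_m\to q$ by Lemma \ref{lem:embed}(b).

The first $m_j$ samples of $\overline{V_j}$ lie within one block with probability $b=(L_j-m_j+1)/L_j\to1-\tau$. Their conditional law $V$ is an average of window marginals of $V_j$. Since $V_j\le e^{J'L_j}p^{L_j}$ and $p$ is stationary, $V\le e^{J'L_j}p^{m_j}$. Apply Lemma \ref{lem:common} with $a=e^{-J'L_j}$. As $J'<\tau R$, we have $s/((n-s)a)\to0$ along $m_j$.
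\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convdec}]
(a) Here $D=D(q\|p)$ is finite, so $\xi_m=\frac1m\log\frac{dq^m}{dp^m}$ is defined for large $m$. Given $\eps>0$, Proposition \ref{prop:JD} provides a ball $G$ around $\mu_q$ with $p^m[G]\le e^{-m(D-\eps/2)}$ for large $m$. Therefore
\[
q^m\{\xi_m<D-\eps\}\le q^m[\cK\setminus G]+e^{m(D-\eps)}p^m[G]\to0 .
\]
Also $q^m\{\xi_m<-t\}\le e^{-mt}$ for $t>0$. Hence $\mE_q(D-\xi_m)^+\to0$. Since $\mE_q\xi_m\to D$, it follows that $\mE_q|\xi_m-D|\to0$.

Let $V$ be $q^m$ conditioned on $\{\xi_m\le D+\eps\}$, an event of probability $b\to1$. Lemma \ref{lem:common} applies with $a=be^{-m(D+\eps)}$. For small $\eps$, it gives $F_e\to1$.

(b) The hypothesis implies that $C_\beta$ and $E$ are finite. We claim that, for every $R'>C_\beta$ and large $m$, some probability measure $V$ satisfies
\begin{equation}\label{eq:claim}
p^m\ge e^{-mR'}V,\qquad q^m\ge e^{-m\beta R'}V.
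\end{equation}
Taking $R'<R$ and applying Lemma \ref{lem:common} then gives $P_e\to1$.

Assume (i). The function $h(\lambda)=E(\lambda)-R'(1-\lambda+\lambda\beta)$ is concave and differentiable, and $h\le-\beta(R'-C_\beta)<0$. There is $\lambda\in(0,1)$ with $h-\lambda h'<0$ and $h+(1-\lambda)h'<0$. Indeed, take a zero of $h'$ if there is one. Otherwise take $\lambda$ near $1$ if $h'>0$, and near $0$ if $h'<0$. The two inequalities read
\begin{equation}\label{eq:tilt}
E-\lambda E'<R',\qquad E+(1-\lambda)E'<\beta R'.
\end{equation}
Let $V_\lambda=e^{mE_m(\lambda)}(dp^m)^{1-\lambda}(dq^m)^\lambda$, and let $\xi_m$ be the normalized log-likelihood ratio on the set where both densities are positive. For small $|t|$,
\[
\frac1m\log\int e^{mt\xi_m}dV_\lambda\to E(\lambda)-E(\lambda+t).
\]
Chernoff's bound therefore gives $\xi_m\to-E'(\lambda)$ in $V_\lambda$-probability. The densities of $V_\lambda$ with respect to $p^m$ and $q^m$ are $e^{m(E_m+\lambda\xi_m)}$ and $e^{m(E_m-(1-\lambda)\xi_m)}$ on this set. By \eqref{eq:tilt}, conditioning $V_\lambda$ on $|\xi_m+E'(\lambda)|\le\eps$, for small $\eps$, yields \eqref{eq:claim}.

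Assume (ii). Then $mE_m(\lambda)$ is additive in $m$ up to an error $\kappa$, so $|E_\ell-E|\le\kappa/\ell$. The i.i.d.\ processes on the alphabet $\cX^\ell$ with marginals $p^\ell$ and $q^\ell$ satisfy (i). Their threshold is less than $t=\ell C_\beta+\kappa/\beta+1$. Apply the case just proved to $b=\lceil m/\ell\rceil$ blocks, and then use (ii). This gives $V$ with
\[
p^{b\ell}\ge e^{-b(t+\kappa)}V,\qquad q^{b\ell}\ge e^{-b(\beta t+\kappa)}V.
\]
For a sufficiently large fixed $\ell$, projecting onto the first $m$ coordinates gives \eqref{eq:claim}.
\end{proof}

\section{Proof of Proposition \ref{prop:pseudo}}\label{app:pseudo}

The typical source will occasionally emit a word from a random codebook. A test that knows the codebook recognizes these words, but the data do not reveal it.

\emph{The source.} Put $L_j=j^3$ and $M_j=\lceil e^{10j}\rceil$ for $j\ge1$. Consider a Markov chain with states $*$ and $(j,c,t)$, where $1\le c\le M_j$ and $1\le t\le L_j$. From $*$, it moves to $(j,c,1)$ with probability $e^{-j^2}/M_j$, and stays at $*$ with the remaining probability. From $(j,c,1)$, it runs through $t=2,\dots,L_j$ and returns to $*$. We call this an excursion of level $j$ with index $c$.

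The chain is irreducible and positive recurrent. The stationary mass of $(j,c,t)$ is $\pi_*e^{-j^2}/M_j$, where $\pi_*>0$ is the mass of $*$. State $*$ emits $*$, and state $(j,c,t)$ emits a bit $\omega(j,c,t)$. Every table $\omega$ thus defines a stationary ergodic process $p_\omega$.

\emph{A test that knows $\omega$.} Flag a sequence if it contains no $*$ and is not a segment of a codeword of level at most $m/20$. There are $O(m^4e^{m/2})=o(2^m)$ such segments of length $m$. The anomalous sequence is therefore flagged with probability tending to one. A typical sequence is flagged only if its first state has level above $m/20$, which has probability $e^{-\Omega(m^2)}$. This test is consistent whenever $\log n=O(m)$.

\emph{An arbitrary test.} Let the entries of $\omega$ be independent fair bits. Put $j=\lfloor\sqrt{\log n}\rfloor-1$. For large $m$,
\[
e^{2j}\le ne^{-j^2}\le e^{4j+4},\qquad L_j\ge2m .
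\]
Let $U$ count the typical sequences that lie within a single excursion of level $j$. It is binomial with mean $(n-1)\pi_*(L_j-m+1)e^{-j^2}\ge e^{2j}$ for large $m$. Hence $\mE\frac1{U+1}\le e^{-2j}$.

An excursion of level $j$ that meets a sequence must contain its first or last sample. Each sequence thus meets at most two, and meets any with probability at most $2L_je^{-j^2}$. The total number of excursions of level $j$ met by the sequences therefore has second moment $O(j^6e^{8j})$. Given the hidden paths with their indices erased, those indices are independent and uniform. Two of them coincide with probability $O(j^6e^{8j}/M_j)=O(j^6e^{-2j})$.

Generate the sequences first, and then place them in random order. Condition on hidden paths with no such coincidence. The $U$ sequences read table entries that are read nowhere else. Together with the anomalous sequence, they are $U+1$ independent uniform binary strings, independent of the remaining data. By symmetry, the test succeeds with conditional probability at most $1/(U+1)$.

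Averaged over $\omega$, the success probability is thus $O(j^6e^{-2j})$. This is summable in $m$, since $j\sim\sqrt{Rm}$. Hence, for almost every $\omega$, the success probability under $p_\omega$ tends to zero. \qed

\section{Proof of Proposition \ref{prop:s}}\label{app:s}

Let $\cR$ be the class of stationary renewal processes formed by concatenating i.i.d.\ words $01^L$, where the random integer $L\ge0$ is bounded. These processes are ergodic. Let $q$ and $q'$ generate the constant sequences of ones and of twos. By Lemma \ref{lem:embed}(b), $J(q\|p)=\infty$ for $p\in\cR$, and $J(q'\|p)=\infty$ for every stationary $p$ on $\{0,1\}$.

\begin{lemma}\label{lem:insert}
Let $w_m>0$ tend to zero, and let $G_m$ be events concerning the output of the test. Fix the number and the law of the anomalous sequences, if any. Suppose that, for every $p\in\cR$, we have $\liminf P(G_m)\ge\theta$ when typical sequences have law $(1-w_m)p^m+w_mq^m$. Then, for some stationary ergodic $p$ on $\{0,1\}$, we have $\limsup P(G_m)\ge\theta$ when typical sequences have law $p^m$.
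\end{lemma}
\begin{proof}
Start with the all-zero process $p_0$, and put $m_0=0$. Given $p_{j-1}\in\cR$, choose $m_j>m_{j-1}$ such that $P(G_{m_j})>\theta-1/j$ under the corresponding mixture, and
\[
w_{m_j}\le2^{-j}/\max\{1,n_{m_1},\dots,n_{m_{j-1}}\}.
\]
Mix a new word $01^L$ into the word law of $p_{j-1}$, with weight $\eps_j$ chosen so that it occupies a fraction $w_{m_j}$ of the time. Call the result $p_j$. As $L\to\infty$, we have $\eps_j\to0$, and the $m_j$-marginal of $p_j$ converges to the mixture. Fix $L$ so large that $\eps_j\le2^{-j}$, that $P(G_{m_j})>\theta-1/j$ under $p_j$, and that the $m_j$-marginals of $p_j$ and $p_{j-1}$ are within $2w_{m_j}$ in total variation.

Step $j$ multiplies the mean word length by at most $(1-2^{-j})^{-1}$, and the new word contributes at most a fraction $2^{-j}$ of that mean. The word laws therefore converge together with their means. Thus $p_j$ converges weakly to a stationary renewal process $p$, which is ergodic. The $m_j$-marginals of $p$ and $p_j$ are within $\sum_{i>j}2w_{m_i}\le2^{1-j}/n_{m_j}$ in total variation. Hence $P(G_{m_j})\ge\theta-1/j-2^{1-j}$ under $p$.
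\end{proof}

(a) Take $s=0$ and $w_m=1/n$. Under the mixture, exactly one sequence is drawn from $q^m$ with probability at least $1/e$. Given this event, the data follow the model $(p,q)$ with $s=1$, so the output is nonempty with probability tending to one. Apply Lemma \ref{lem:insert} with $G_m=\{\hat\cI\ne\emptyset\}$ and $\theta=1/e$.

(b) Take $w_m=n^{-1/2}$. Let $q_m$ be a stationary irreducible Markov chain on $\{1,2\}$ with mass $w_m$ at $2$ and switching probabilities at most $1/(mn)$. Then $q_m\to q$.

Suppose that (b) fails. For each $p\in\cR$, we then have $F_e\to0$ under $(p,q_m)$ along every sequence $s\in[\sqrt n/2,2\sqrt n]$, and hence uniformly over this range. With probability bounded away from zero, one anomalous sequence consists of twos and the other $s-1$ consist of ones. Conditionally on this event, $|\hat\cI|\ge2$ with probability tending to one, uniformly in $s$.

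Now consider one anomalous sequence from $q'$, with typical law $(1-w_m)p^m+w_mq^m$. Given that $K$ typical sequences are drawn from $q^m$, the data have the conditional law just described, with $s=K+1$. Since $K+1\in[\sqrt n/2,2\sqrt n]$ with probability tending to one, $P\{|\hat\cI|\ge2\}\to1$. Lemma \ref{lem:insert} gives an ergodic $p$ on $\{0,1\}$ such that $\limsup P_e=1$ at $(p,q')$ with $s=1$. As $J(q'\|p)=\infty$, this contradicts the assumption on the tests. \qed

\end{document}
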